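# Hearing the Shortcuts: The Kernel of a Rectifier Network Determines Its Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite-width kernels are widely used to design and compare deep networks, yet much evidence suggests that they forget most of the architecture. Zhang, Botev and Martens even found an exact coincidence: a Leaky ReLU network without shortcuts has the same kernel as a certain ReLU ResNet. In this work we classify all such coincidences. Two Leaky ReLU networks, with arbitrary connectivity, slopes and biases, have the same kernel only if they are related by the identity behind that example, by merging duplicate layers, and by regrouping sums. In particular, the kernel determines the depth. We also show that shortcuts cannot be removed approximately unless they can be removed exactly. The kernel of a rescaled ResNet with two or more layers per branch lies at a positive distance from the kernels of all shortcut-free Leaky ReLU networks, whatever their depths and slopes. Finally, the neural tangent kernel also determines the hidden layers, and it separates the two networks of the original example.

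## 1 Introduction

The kernel computed by a wide random network has become a tool for architecture design. Deep Kernel Shaping (Martens et al., 2021) and the Tailored Activation Transformation (Zhang et al., 2022) adjust a network until this kernel, summarized by its *global C map*, has a desired shape. They make it possible to train very deep vanilla networks, which have neither shortcuts nor normalization layers.

However, it is not clear how much of a network its kernel remembers. Deep and shallow ReLU networks have tangent kernels with the same eigenvalue decay (Bietti & Bach, 2021), and ResNets are often viewed as ensembles of shallower networks (Veit et al., 2016). Zhang et al. (2022, Proposition 1) showed that a vanilla Leaky ReLU (LReLU) network has *exactly* the C map of a ReLU ResNet with one layer per residual branch, and gave this as a motivation for their Tailored Rectifier.

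Practical ResNets have two or three layers per branch. Do they also have shortcut-free twins, perhaps much deeper and with a different slope in each layer? More generally, **which rectifier networks have the same kernel?**

We answer this question for all finite LReLU networks, with no genericity assumption. Each network has a simple normal form, and the C map determines it (Theorem 1). The reason is that the kernels of distinct hidden layers are algebraically independent, which we derive from the Ax–Schanuel theorem. We then show that a bias-free network with nonnegative slopes that has no exact vanilla twin has no approximate one, even if the approximating depth goes to infinity (Theorem 2). Lastly, we extend the analysis to the neural tangent kernel (Theorem 3). Proofs are in Appendix A.

## 2 Background

### 2.1 Local C maps for Leaky ReLUs

A local C map sends the cosine similarity of two inputs of an infinitely wide random layer to that of its outputs (Poole et al., 2016; Daniely et al., 2016). For the normalized LReLU with negative slope $\alpha\in\mathbb R$, it is (Cho & Saul, 2009; Zhang et al., 2022, Lemma 1)

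$$
K_\lambda(c)=(1-\lambda)c+\lambda\kappa(c),\qquad \kappa(c)=\tfrac2\pi\left(\sqrt{1-c^2}+c\arcsin c\right),\qquad \lambda=\frac{(1-\alpha)^2}{2(1+\alpha^2)}. \tag{1}
$$

We call $\lambda\in[0,1]$ the *nonlinearity* of the layer. The values $0$, $\frac12$ and $1$ give the identity, ReLU and absolute value activations, and $\alpha\ge0$ means $\lambda\le\frac12$. The coincidence found by Zhang et al. is the identity

$$
K_\lambda=(1-2\lambda)\,\mathrm{id}+2\lambda K_{1/2}. \tag{2}
$$

We will use the following elementary facts.

- We have $\kappa'(c)=\frac2\pi\arcsin c$ and $\kappa''(c)=\frac2\pi(1-c^2)^{-1/2}$. Also $\kappa(\pm1)=1$, and $\frac2\pi\le\kappa<1$ on $(-1,1)$.
- The function $\gamma(c)=\kappa(c)-c$ decreases strictly from $\gamma(-1)=2$ to $\gamma(1)=0$.
- Each $K_\lambda$ is convex and 1-Lipschitz on $[-1,1]$, and has nonnegative Taylor coefficients summing to 1. It is nondecreasing if $\lambda\le\frac12$.

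### 2.2 Global C maps for general topologies

Following Daniely et al. (2016) and Martens et al. (2021), a *network* $f$ is a finite directed acyclic graph. Its sources are inputs, carrying the similarities $c_1,\dots,c_r$, and possibly a bias, carrying the constant $1$. Several inputs model separate patches or groups of coordinates. When $r=1$ we write $c$ for $c_1$.

Every other node $v$ takes a normalized sum of its predecessors and applies an LReLU. It has squared weights $\omega_{uv}>0$ with $\sum_u\omega_{uv}=1$, a nonlinearity $\lambda_v$, and the C map

$$
\mathcal C_v=K_{\lambda_v}(p_v),\qquad p_v=\sum_u\omega_{uv}\,\mathcal C_u. \tag{3}
$$

The global C map $\mathcal C_f$ is that of the output node. We assume that the output node is linear ($\lambda=0$), that every node has a path to it, and that every nonlinear node ($\lambda>0$) can be reached from an input.

The *size* of $f$ is its number of nonlinear nodes, and its *depth* is the largest number of them on a path. A network is *vanilla* if it is a single path starting at an input. Its C map is then $K_{\lambda_L}\circ\cdots\circ K_{\lambda_1}$.

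A *rescaled ResNet* consists of $n$ blocks $x\mapsto wx+\sqrt{1-w^2}\,\mathcal R(x)$, with $0<w^2<1$. Each branch $\mathcal R$ has $m$ nonlinear layers in series, with common nonlinearity $\lambda_0\in(0,\frac12]$, followed by an affine layer.

### 2.3 Neural tangent kernels

Let $\rho_v\ge0$ be the learning rate of the affine layer preceding the activation at $v$, with $\rho_v=0$ if that layer is absent or frozen. We assume $\rho_v>0$ at the output. The neural tangent kernel (NTK) $\Theta_f$ is the output of the standard recursion (Jacot et al., 2018; Yang, 2020)

$$
\Theta_v=K_{\lambda_v}'(p_v)\Big(\sum_u\omega_{uv}\Theta_u+\rho_vp_v\Big), \tag{4}
$$

with $\Theta=0$ at the sources. All of our results concern the functions defined by (3) and (4).

## 3 Existing Results and Their Limitations

Most comparisons of kernels across architectures show that a difference disappears. The eigenvalue decay of the ReLU NTK, and essentially its function space, depends neither on depth (Bietti & Bach, 2021; Chen & Xu, 2021) nor on residual connections (Belfer et al., 2021). Shaped vanilla networks and suitably scaled ResNets share a depth limit (Li & Nica, 2023). These results concern asymptotics, and do not say when two kernels are equal.

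Closest to our question, Simon et al. (2022), building on Daniely et al. (2016), showed that a single hidden layer with a custom activation function realizes any dot-product kernel of these types. Any recovery of the architecture must therefore restrict the activation family. They also showed that certain polynomial kernels require exactly one hidden layer. We know of no earlier classification of the rectifier architectures that share a kernel.

A separate literature recovers a finite-width network from the function it computes. Fefferman (1994) and Vlačić & Bölcskei (2021) do this for tanh and related activations by following poles in the complex plane, and Kohn et al. (2026) treat polynomial activations. Equation (3) is itself a small network with activation $\kappa$, so our problem is of this type. But $\kappa$ is a transcendental function with branch points, and we use a different tool, the theorem of Ax (1971). Marcotte & Bruna (2026) recently applied that theorem to interpolation by self-attention networks. Our study of compositions through symmetries of their fibers goes back in spirit to Ritt (1922).

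## 4 Recovering the Architecture from the Kernel

### 4.1 A normal form for rectifier networks

Three reversible operations preserve the C map:

1. splitting an LReLU into a shortcut and an absolute value layer, as in (1);
2. flattening nested sums;
3. merging absolute value layers that receive the same sum.

We now describe the result of applying them exhaustively.

*Atoms* and *forms* are formal expressions, defined recursively. The symbols $1,c_1,\dots,c_r$ are the atoms of height 0. A form $P$ is a finite convex combination of atoms. We write $P(a)$ for the weight of the atom $a$, and the height of $P$ is the largest height in its support. For each form $P\ne1$ there is an atom $[P]$, with *argument* $P$ and height one greater. A form evaluates to a function $\bar P$ by reading each $[Q]$ as $\kappa(\bar Q)$.

Given a network, assign each source its symbol, and set

$$
P_v=\sum_u\omega_{uv}N(u),\qquad N(v)=(1-\lambda_v)P_v+\lambda_v[P_v],
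$$

omitting the last term if $\lambda_v=0$. The *normal form* $N(f)$ is the form at the output. It evaluates to $\mathcal C_f$.

Let $\mathcal A(f)=\{[P_v]:\lambda_v>0\}$. Since all edge weights are positive, these are exactly the atoms of positive height nested anywhere inside $N(f)$, and the height of $N(f)$ is the depth of $f$.

**Theorem 1.** *Any finite set of distinct atoms other than $1$ evaluates to algebraically independent functions on $(-1,1)^r$. Consequently, the C maps of two networks agree on a nonempty open set if and only if the networks have the same normal form.*

So the three operations above generate every coincidence between kernels. All networks with the C map $\mathcal C_f$ have the same depth. Their smallest size is $|\mathcal A(f)|$, which is attained by using one absolute value layer per atom.

The normal form of a vanilla network is a *chain*, meaning the last term of a sequence

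$$
P_0=c,\qquad P_l=(1-\lambda_l)P_{l-1}+\lambda_l[P_{l-1}],\qquad 1\le l\le L, \tag{5}
$$

with all $\lambda_l>0$. Hence a network has a vanilla twin exactly when its normal form is a chain.

### 4.2 Removing shortcuts approximately

Theorem 1 leaves open that vanilla networks of growing depth might converge to any given kernel. Such sequences do have new limits, including the ODE limit of Zhang et al. (2022, Proposition 3). The next result shows that they reach no new finite network.

**Theorem 2.** *Let $f$ have one input, no bias, and nonnegative slopes. If $N(f)$ is not a chain, then there is an $\varepsilon>0$ such that*

$$
\max_{c\in[-1,1]}|\mathcal C_f(c)-\mathcal C_g(c)|\ge\varepsilon
$$

*for every vanilla network $g$, of any depth and with any real slopes.*

The proof removes one layer at a time. The map $\mathcal C_f$ has a singularity at $c=-1$ that many nearly linear layers cannot produce. So the approximating networks must begin, in the limit, with a genuine layer $K_\lambda$. This gives $\mathcal C_f$ a local symmetry in the complex plane, and algebraic independence then forces $f$ itself to factor through that layer.

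### 4.3 Extension to the neural tangent kernel

**Theorem 3.** *(a) If two networks $f$ and $g$ have the same NTK, for any choices of learning rates, then $\mathcal A(f)=\mathcal A(g)$. In particular, they have the same depth.*

*(b) Let $f$ be a rescaled ResNet with $m=1$ and $n\ge2$, whose first residual branch contains an affine layer with positive learning rate. Then no vanilla network has the NTK of $f$, whatever its depth, slopes and learning rates.*

Thus the coincidence (2) holds at initialization, but no choice of layerwise learning rates extends it to the tangent kernel.

## 5 Consequences for ResNets and Tailored Rectifiers

Our first consequence is that the order of the layers can be read from the kernel.

**Corollary 1.** *The C map of a vanilla network with $L$ nonlinear layers determines $L$ and the sequence $(\lambda_1,\dots,\lambda_L)$. It is not the C map of any LReLU network of smaller depth, including any finite ensemble of shallower networks.*

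The second answers the question in the introduction, and applies to both two-layer and bottleneck branches.

**Corollary 2.** *A rescaled ResNet with $m=1$ has the C map of a vanilla network. If $m\ge2$, its C map lies at a positive uniform distance from the set of all vanilla C maps.*

Approximation in the opposite direction is easy. The following is a kernel version of the short-path picture of Veit et al. (2016), proved by Picard iteration.

**Proposition 1.** *Let $g$ be a vanilla network with nonnegative slopes and $\mathcal C_g(0)=\eta<1$. For every $d\ge0$ there is a ReLU network $f$ with shortcuts, of depth at most $d$, such that*

$$
\max_{c\in[-1,1]}|\mathcal C_f(c)-\mathcal C_g(c)|\le\frac{(2\eta/\gamma(\eta))^{d+1}}{(d+1)!}.
$$

The Tailored Rectifier is defined by fixing $\eta$. Its kernel therefore records the depth exactly, but is matched to accuracy $\varepsilon$ at depth $O_\eta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, however deep the original network is. Shortcuts can approximate depth, while depth cannot in general approximate shortcuts.

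## 6 Conclusions

We classified the LReLU networks that share a kernel, and found that the shortcut identity of Zhang et al. is essentially the only coincidence. For bias-free networks with nonnegative slopes, it is also the only way to remove shortcuts in the limit.

Our results have two limitations. The constant in Theorem 2 comes from compactness, depends on $f$, and may be small. Also, our proofs use the closed form (1), so they do not cover activations such as tanh or SoftPlus. Making the gap explicit and treating smooth activations remain open.

## A Technical Results and Proofs

### A.1 Algebraic independence

We work in the field of meromorphic germs at a point of $\mathbb C^r$, and use the following case of Theorem 3 of Ax (1971).

**Theorem (Ax).** *Let $\theta_1,\dots,\theta_k$ be holomorphic germs, no nontrivial rational linear combination of which is constant. Then*

$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(\theta_1,\dots,\theta_k,e^{i\theta_1},\dots,e^{i\theta_k})\ge k+\operatorname{rank}(\partial\theta_j/\partial z_l),
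$$

*where the rank is taken over the field of meromorphic germs.*

Define the entire function

$$
E(\theta)=\tfrac2\pi\left(\sin\theta+(\tfrac\pi2-\theta)\cos\theta\right),
$$

so that $\kappa(\cos\theta)=E(\theta)$ for $\theta\in[0,\pi]$. Solving for $\theta$ shows that, for any nonconstant germ $\theta$,

$$
\theta\text{ and }e^{i\theta}\text{ are algebraic over }\mathbb C(\cos\theta,E(\theta)). \tag{6}
$$

For germs $\xi=(\xi_1,\dots,\xi_q)$, let $V(\xi)$ be the set of combinations $a_0+\sum_la_l\xi_l$ with complex coefficients satisfying $a_0+\dots+a_q=1$.

**Lemma 1.** *Suppose $\xi$ is algebraically independent, and $p_j=\cos\theta_j$, for $j\le k$, are distinct nonconstant elements of $V(\xi)$. Then the $2^k$ products $\prod_{j\in S}\sin\theta_j$ are linearly independent over $\mathbb C(\xi)$. Moreover, no nontrivial rational combination of the $\theta_j$ is constant.*

*Proof.* Regard each $p_j$ as a polynomial of degree one in $\xi$. It equals 1 at the point $(1,\dots,1)$. Evaluating there shows that the irreducible polynomial $1+p_j$ is not proportional to any $1-p_l$, and is proportional to $1+p_l$ only if $l=j$. So it divides $1-p_j^2$ exactly once, and divides no other $1-p_l^2$.

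Hence no nonempty product of the $1-p_j^2$ is a square in $\mathbb C(\xi)$. Adjoining $s_j=\sin\theta_j$ for all $j$ therefore gives a Galois extension of degree $2^k$, in which the signs of the $s_j$ can be changed independently. This proves the first claim.

Now suppose $\sum_jn_j\theta_j$ is constant, with $n_j\in\mathbb Z$. Then $\prod_j(p_j+is_j)^{n_j}$ is a nonzero constant. Changing the sign of $s_j$ inverts the $j$-th factor and fixes the others, so $e^{2in_j\theta_j}=1$. As $\theta_j$ is nonconstant, $n_j=0$. ∎

Call a list of holomorphic germs $(\xi_1,\dots,\xi_{k+r};\theta_1,\dots,\theta_k)$ a *tower* if:

- $\xi$ is algebraically independent, and the Jacobian of $\theta$ has rank $r$;
- the $\cos\theta_j$ are distinct nonconstant elements of $V(\xi)$;
- every $E(\theta_j)$ lies in $V(\xi)$.

**Lemma 2.** *Given a tower, let $\theta_{k+1}$ be a holomorphic germ whose cosine is a nonconstant element of $V(\xi)$, different from all the $\cos\theta_j$. Appending $E(\theta_{k+1})$ to $\xi$ and $\theta_{k+1}$ to $\theta$ gives a tower.*

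*Proof.* Only algebraic independence needs checking. By Lemma 1 and Ax's theorem, the field generated by $\theta_j$ and $e^{i\theta_j}$, for $j\le k+1$, has transcendence degree at least $k+1+r$. By (6), its elements are algebraic over $\mathbb C(\xi,E(\theta_{k+1}))$. The latter field has $k+r+1$ generators, which must therefore be algebraically independent. ∎

**Proof of Theorem 1.** By induction on height, every form other than $1$ evaluates to a real analytic function from $(-1,1)^r$ to $(-1,1)$. We take germs at the origin.

Start with $\theta_j=\arccos c_j$ for $j\le r$, and with $\xi$ consisting of the $c_j$ and the $\kappa(c_j)$. Ax's theorem gives transcendence degree at least $2r$. By (6), $\xi$ is algebraically independent, so this is a tower.

Enlarge the given set of atoms to contain all atoms nested inside them. Add those of positive height that are not yet present, in order of height. When we reach $[P]$, the function $\bar P$ lies in $V(\xi)$. The form $P$ differs from $1$ and from all earlier arguments, and the earlier atoms are algebraically independent. So $\bar P$ is nonconstant and differs from all earlier cosines. Lemma 2 then applies with $\theta=\arccos\bar P$, for which $E(\theta)=\kappa(\bar P)$. This proves the first claim.

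If two C maps agree on an open set, they agree on $(-1,1)^r$ by analyticity. Distinct atoms, including $1$, evaluate to linearly independent functions. So the two normal forms give each atom the same weight. The converse is immediate. ∎

### A.2 Limits of vanilla networks

Let $\mathcal V$ be the uniform closure on $[-1,1]$ of the vanilla C maps, including the identity. Vanilla C maps are 1-Lipschitz on $[-1,1]$, and are holomorphic and bounded by 1 on the unit disc. By the Arzelà–Ascoli and Montel theorems, any sequence of them has a subsequence converging uniformly on $[-1,1]$ and locally uniformly on the disc. In particular, elements of $\mathcal V$ are analytic on $(-1,1)$, and derivatives converge there.

Call a function $F$ *singular* if $\liminf_{c\downarrow-1}\sqrt{1+c}\,F''(c)>0$. Call a network *admissible* if it has one input, no bias, and all $\lambda_v\le\frac12$.

**Lemma 3.** *If $f$ is admissible and has a nonlinear node, then $\mathcal C_f$ is singular and $\max_{[-1,0]}\mathcal C_f<1$.*

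*Proof.* All the functions $p_v$ and $\mathcal C_v$ are nondecreasing and convex. Thus $\max_{[-1,0]}\mathcal C_f=\mathcal C_f(0)<1$.

We show by induction that $\mathcal C_v$ is singular, with $\mathcal C_v(-1)>-1$, whenever $v$ or one of its ancestors is nonlinear. If $v$ is nonlinear and has no nonlinear ancestor, then $\mathcal C_v=K_{\lambda_v}$ has both properties. Otherwise $p_v$ has both, being a convex combination of convex functions, at least one of which has them. Then $\mathcal C_v\ge p_v$ and

$$
\mathcal C_v''\ge K_{\lambda_v}'(p_v(-1))\,p_v''.
$$

The factor on the right is positive, since $p_v(-1)>-1$ and $\lambda_v\le\frac12$. ∎

**Lemma 4.** *If $F\in\mathcal V$ is singular and $\max_{[-1,0]}F<1$, then $F=H\circ K_\lambda$ for some $H\in\mathcal V$ and $\lambda\in(0,1)$.*

*Proof.* Take vanilla networks $g_k$ with $\mathcal C_{g_k}\to F$. We may assume $\mathcal C_{g_k}\le\eta$ on $[-1,0]$ for a fixed $\eta\in(0,1)$. Let $\lambda_j$ be the nonlinearities of $g_k$, and put $t_j=\lambda_1+\dots+\lambda_j$.

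Fix an input $c=-1+s$ with $0<s\le1$, and let $z_j$ be its image after $j$ layers. The $z_j$ are nondecreasing and at most $\eta$, so $z_j-z_{j-1}\ge\lambda_j\gamma(\eta)$. It follows that

$$
t_j\le\Lambda:=2/\gamma(\eta),\qquad 1+z_j\ge\gamma(\eta)(s+t_j),\qquad 1-z_j\ge1-\eta.
$$

Put $\Phi(t)=(s+t)^{-1/2}$. The chain rule and $|K_\lambda'|\le1$ give

$$
|\mathcal C_{g_k}''(c)|\le\sum_j\lambda_j\kappa''(z_{j-1})\le A\sum_j\lambda_j\Phi(t_{j-1}),
$$

where $A$ depends only on $\eta$.

Choose $\beta>0$ with $A\beta<\liminf_{s\downarrow0}\sqrt s\,F''(-1+s)$, and let $\delta>0$. Suppose that, for infinitely many $k$, every layer with $t_{j-1}\le\delta$ has $\lambda_j\le\beta$. For these $k$,

$$
\begin{aligned}
\sum_j\lambda_j\Phi(t_{j-1})&=\sum_j\lambda_j\Phi(t_j)+\sum_j\lambda_j\big(\Phi(t_{j-1})-\Phi(t_j)\big)\\
&\le\int_0^\Lambda\Phi+\beta\Phi(0)+\Phi(\delta)\;\le\;2\sqrt\Lambda+\frac\beta{\sqrt s}+\frac1{\sqrt\delta}.
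\end{aligned}
$$

Here we split the second sum according to whether $t_{j-1}\le\delta$, and telescoped each part. Letting $k\to\infty$ and then $s\to0$ contradicts the choice of $\beta$.

Since $\delta$ was arbitrary, along a subsequence there are layers $j_k$ with $t_{j_k-1}\to0$ and $\lambda_{j_k}\to\lambda\in[\beta,1]$. The layers before $j_k$ compose to a map within $2t_{j_k-1}$ of the identity. Along a further subsequence, those after $j_k$ converge to some $H\in\mathcal V$. Hence $F=H\circ K_\lambda$. Finally, $\lambda=1$ would give $F(-1)=H(1)=1$, which is excluded. ∎

**Lemma 5.** *Let $f$ be admissible, with a nonlinear node. Suppose $\mathcal C_f=H\circ K_\lambda$ on $(-1,1)$, where $0<\lambda<1$ and $H$ is analytic on $(-1,1)$. Let $h$ be obtained from $f$ by making linear every node with $P_v=c$. Then $\mathcal C_f=\mathcal C_h\circ K_\lambda$.*

*Proof.* **Step 1: a local symmetry.** For $t\in[0,\pi]$, the function $K_\lambda(-\cos t)$ equals the entire function

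$$
G(t)=(2\lambda-1)\cos t+\tfrac{2\lambda}\pi(\sin t-t\cos t)=G(0)+\tfrac{1-2\lambda}2t^2+\tfrac{2\lambda}{3\pi}t^3+O(t^4).
$$

So $G-G(0)=\zeta^\nu$ near $0$, where $\nu\in\{2,3\}$ and $\zeta$ is a holomorphic local coordinate. The germ $\iota=\zeta^{-1}(e^{2\pi i/\nu}\zeta)$ satisfies $G\circ\iota=G$, $\iota(0)=0$ and $\iota'(0)=e^{2\pi i/\nu}$.

No nontrivial rational combination of $t$ and $\iota(t)$ is constant. Otherwise $\iota'(0)$ would be rational and $\iota(t)=-t$. Then $G$ would be even, although its cubic coefficient is nonzero.

Put $\theta_1=\pi-t$ and $\theta_2=\pi-\iota(t)$, and define

$$
u^+=\cos\theta_1,\quad x^+=E(\theta_1),\quad u^-=\cos\theta_2,\quad x^-=E(\theta_2).
$$

With $\sigma=(1-\lambda)/\lambda$, the identity $G\circ\iota=G$ reads

$$
x^-=x^++\sigma(u^+-u^-). \tag{7}
$$

By Ax's theorem, (6) and (7), the germs $u^+,x^+,u^-$ are algebraically independent. The coefficients in (7) sum to 1, so $(u^+,x^+,u^-;\theta_1,\theta_2)$ is a tower.

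**Step 2: two copies of the network.** Call the atoms of $\mathcal A(f)$ other than $[c]$ *upper*. Let $[Q]$ be upper. Then $Q(c)>0$, because all $\lambda_v<1$. Also $Q$ has positive weight on an atom of positive height, whose values lie in $[\frac2\pi,1]$. Hence $-1<\bar Q(-1)<1$.

For a form $P$ supported on $\{c\}\cup\mathcal A(f)$, we can thus define holomorphic germs $P^\pm$ at $t=0$ by the recursive substitutions

$$
c\mapsto u^\pm,\qquad[c]\mapsto x^\pm,\qquad[Q]\mapsto\kappa(Q^\pm)\quad\text{for upper }[Q].
$$

They satisfy $P^+(t)=\bar P(-\cos t)$ for small $t>0$, and $P^-=P^+\circ\iota$.

Add the angles $\arccos Q^\pm$ of the upper atoms to the tower in order of height, skipping repeated germs. Lemma 2 applies at each step. Indeed, $Q^\pm$ lies in the current $V(\xi)$, and its value at $0$ is neither $1$ nor $-1$. So it is not the constant $1$, which is the only constant in $V(\xi)$, and it differs from $u^+$ and $u^-$.

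We conclude that the following list is linearly independent: $u^+$, $x^+$, $u^-$, and one germ $\kappa(p)$ for each distinct germ $p$ among the $Q^\pm$.

**Step 3: comparing coefficients.** Call $P$ *symmetric* if $P^+=R^-$ for some form $R$ supported on $\{c\}\cup\mathcal A(f)$. The form $N(f)$ is symmetric. Indeed, $H$ is analytic at $G(0)=2\lambda-1$, so $N(f)^+=H\circ G$ is invariant under $\iota$.

Suppose $P^+=R^-$. Using (7) and comparing the coefficients of $u^+$ and $x^+$ gives $P(c)=\sigma R([c])$ and $P([c])=R([c])$. Therefore

$$
P(c)=\sigma P([c]). \tag{8}
$$

If an upper atom $[Q]$ lies in the support of $P$, then $\kappa(Q^+)$ has a positive coefficient in $P^+$. It must then appear in $R^-$, so $Q$ is symmetric too. Descending from $N(f)$, we find that (8) holds for $N(f)$ and for the argument of every upper atom.

**Step 4: removing the first layer.** Define a linear map $\flat$ on these forms by $c^\flat=[c]^\flat=c$, and $[Q]^\flat=[Q^\flat]$ for upper $[Q]$. Induction over the nodes gives $N(h)=N(f)^\flat$. Equation (8) says that

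$$
P(c)\,c+P([c])\,\kappa(c)=\big(P(c)+P([c])\big)K_\lambda(c).
$$

By induction on height, $\bar P=\overline{P^\flat}\circ K_\lambda$ for the argument $P$ of every upper atom, and then for $P=N(f)$. ∎

**Proof of Theorem 2.** We show by induction on size that if $f$ is admissible and $\mathcal C_f\in\mathcal V$, then $\mathcal C_f$ is a vanilla C map. For size zero, $\mathcal C_f$ is the identity.

Otherwise, Lemmas 3 and 4 give $\mathcal C_f=H\circ K_\lambda$ with $H\in\mathcal V$ and $0<\lambda<1$. Lemma 5 gives $\mathcal C_f=\mathcal C_h\circ K_\lambda$. The network $h$ is admissible and smaller, since the first nonlinear node of $f$ in a topological order has $P_v=c$.

The functions $H$ and $\mathcal C_h$ agree on the range of $K_\lambda$, which contains an interval. By analyticity and continuity they agree on $[-1,1]$. So $\mathcal C_h\in\mathcal V$, and it is a vanilla C map by induction. Hence so is $\mathcal C_f$.

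By Theorem 1, $\mathcal C_f\in\mathcal V$ thus implies that $N(f)$ is a chain. If $N(f)$ is not a chain, $\mathcal C_f$ has positive distance from the closed set $\mathcal V$. ∎

### A.3 Neural tangent kernels

**Proof of Theorem 3.** (a) Take the tower from the proof of Theorem 1, containing $\mathcal A(f)\cup\mathcal A(g)$. For an atom $a=[Q]$, put $\theta_a=\arccos\bar Q$ and

$$
y_a=\kappa'(\bar Q)=\frac{E(\theta_a)-\frac2\pi\sin\theta_a}{\cos\theta_a}.
$$

Both $E(\theta_a)$ and $\cos\theta_a$ lie in $\mathbb C(\xi)$. So the squarefree products of the $y_a$ are obtained from those of the $\sin\theta_a$ by an invertible triangular change of basis. By Lemma 1, they are linearly independent over $\mathbb C(\xi)$.

Now treat the atoms other than $1$, and new symbols $Y_a$, as indeterminates. Equation (4) defines polynomials

$$
T_v=(1-\lambda_v+\lambda_vY_{[P_v]})\,S_v,\qquad S_v=\sum_u\omega_{uv}T_u+\rho_vP_v,
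$$

which evaluate to $\Theta_v$ when $Y_a=y_a$. Only atoms of smaller height than $[P_v]$ enter $S_v$, so each $T_v$ has degree at most one in each $Y_a$. By the independence just shown and Theorem 1, $\Theta_f=\Theta_g$ implies that the output polynomials $T_f$ and $T_g$ are equal.

Set all $Y_a=0$. By induction, $T_v$ becomes a nonnegative combination of atoms in the support of $N(v)$. At the output, the term $\rho_vP_v=\rho_vN(f)$ gives each of these atoms a positive coefficient. So $T_f$ determines the support of $N(f)$, and hence all the atoms nested inside it.

(b) The normal form of $f$ is the chain (5) with $L=n$ and all nonlinearities equal to $\lambda=(1-w^2)\lambda_0<\lambda_0$. Suppose a vanilla network $g$ has the same NTK. By (a), it has the same atoms $a_1,\dots,a_n$, listed by height. Since $a_2=[(1-\lambda)c+\lambda a_1]$, its first nonlinearity is $\lambda$.

In either network, the coefficient of $Y_{a_2}\cdots Y_{a_n}$ in the output polynomial is a positive multiple of $S_v$ at the second nonlinear node. So these two polynomials $S_v$ are positive multiples of one another. For $\mu\in[0,1]$, define

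$$
D_\mu=c\,(1-\mu+\mu Y_{a_1}),\qquad M_\mu=(1-\mu)c+\mu a_1.
$$

In each of $D_\mu$ and $M_\mu$, the monomial $c$ carries a fraction $1-\mu$ of the sum of the coefficients.

For $g$, the polynomial $S_v$ is a nonnegative combination of $D_\lambda$ and $M_\lambda$. For $f$, it is such a combination plus a nonnegative combination of $D_{\lambda_0}$ and $M_{\lambda_0}$, which is nonzero because the first branch is trained. The fraction carried by $c$ is therefore $1-\lambda$ for $g$ and strictly smaller for $f$. This is a contradiction. ∎

### A.4 Proofs for Section 5

**Proof of Corollary 1.** By Theorem 1, the C map determines the chain $P_L$, and so its height $L$. The arguments of its nested atoms are $P_0,\dots,P_{L-1}$, one of each height, and $\lambda_l=P_l([P_{l-1}])$. Any network with the same C map has a normal form of height $L$, and so has depth $L$. ∎

**Proof of Corollary 2.** For $m=1$, each block has C map $K_{(1-w^2)\lambda_0}$. Now let $m\ge2$.

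In a chain, the pair $(P_l(c),P_l([c]))$ is a multiple of $(1-\lambda_1,\lambda_1)$ for every $l\ge1$. Suppose the normal form of the ResNet is a chain. The form after the first layer of the first branch is the argument of an atom, since $m\ge2$. The form after the first block is either the output form or the argument of an atom. Neither equals $c$, so both are among the $P_l$ with $l\ge1$. Their pairs are

$$
(1-\lambda_0,\lambda_0)\qquad\text{and}\qquad(w^2,0)+(1-w^2)(1-\lambda_0)^{m-1}(1-\lambda_0,\lambda_0).
$$

These are linearly independent because $w^2\lambda_0\ne0$. So the normal form is not a chain, and Theorem 2 applies. ∎

**Proof of Proposition 1.** Put $\mu_j=2\lambda_j\in[0,1]$. Starting from $c=0$, layer $j$ increases the similarity by at least $\lambda_j\gamma(\eta)$. Hence $\sum_j\mu_j\le2\eta/\gamma(\eta)$.

Let $F_l$ be the C map of the first $l$ layers, and let $b_{jl}=\prod_{j<i\le l}(1-\mu_i)$. Iterating (2) gives the convex combination

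$$
F_l=b_{0l}\,\mathrm{id}+\sum_{j=1}^l\mu_jb_{jl}\,K_{1/2}\circ F_{j-1}.
$$

Define $F_l^{(0)}=\mathrm{id}$, and define $F_l^{(d)}$ by the same formula with $F_{j-1}^{(d-1)}$ on the right. This is the C map of a ReLU network of depth at most $d$.

Since $0\le K_{1/2}-\mathrm{id}\le1$, we have $\|F_l-F_l^{(0)}\|_\infty\le\sum_{j\le l}\mu_j$. Since $K_{1/2}$ is 1-Lipschitz, induction on $d$ gives

$$
\|F_l-F_l^{(d)}\|_\infty\le\sum_{j_0<\dots<j_d\le l}\mu_{j_0}\cdots\mu_{j_d}\le\frac{(\sum_j\mu_j)^{d+1}}{(d+1)!}.
$$

Taking $l$ to be the depth of $g$ completes the proof. ∎
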